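# Limits to the Regularity of the Minimal Ruin Probability under the Sparre Andersen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothness of the maximal finite-time survival probability $V$ of an insurer who buys proportional reinsurance in the Sparre Andersen model with absolutely continuous waiting times. Tian and Bai showed that $V$ is a continuous viscosity solution of the Hamilton-Jacobi-Bellman equation. We prove that, whatever the law of the positive claims, $V$ is Lipschitz if and only if the waiting-time density is essentially bounded up to the horizon. We then give two families of examples in which $V$ is not differentiable at interior points. The first contains the Cramér-Lundberg model with uniform claims under the net profit condition, and its singular surface is explicit. The second exists for every claim law, including the exponential law. Its waiting times can be taken to be a finite Erlang mixture, and the singularity survives all $C^1$-small perturbations of their density.

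**Keywords:** Sparre Andersen model, Ruin probability, Proportional reinsurance, Lipschitz continuity, Non-differentiability.

**2020 Mathematics Subject Classification:** 49N60, 93E20, 91G05

## 1 Introduction

This paper concerns the regularity of the minimal ruin probability of an insurer who can change its retention level at any time. For Poisson arrivals and an infinite horizon the question is well understood. Schmidli [8, 9] showed that, for continuous claim laws, the value function is a continuously differentiable solution of the Hamilton-Jacobi-Bellman (HJB) equation. Preischl and Thonhauser [7] obtained Lipschitz continuity for bounded penalty functions. For a finite horizon with yearly changes of retention, see Dickson and Waters [4].

With renewal arrivals, the time elapsed since the last claim becomes a state variable. Bai, Ma and Xing [1] and Tian, Bai and Guo [13] treated dividend problems in this way. Tian and Bai [12] did the same for the finite-time ruin probability. For continuous claim laws they obtained continuity of the value function $V$, and they characterized $V$ as a constrained viscosity solution. They left open whether $V$ is continuously differentiable, and we know of no later result on this question. In the related dividend problem, Miao [6] has recently proved that exponential claims and a continuous hazard rate make the value continuously differentiable in the surplus.

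We determine how far the regularity in [12] can be raised. Claims are positive throughout, and the waiting times have a density $f$ and exceed the horizon $T$ with positive probability. Our first result, Theorem 3.3, needs no further assumption on the claims. It shows that $V$ inherits any Hölder exponent of the waiting-time distribution function, that this exponent is sharp for Gamma and Weibull laws of shape less than one, and that $V$ is Lipschitz exactly when $f$ is essentially bounded on $[0,T]$.

The other two results show that one cannot go on to differentiability. Theorem 4.1 treats a class of bounded claims that includes the uniform law. If $f$ is continuous and positive, and the reinsurance premium exceeds the expected claim rate just after a claim, then $V$ has a kink on an explicit interior surface near the horizon. So the infinite-horizon result of [8] has no finite-horizon analogue, even for Poisson arrivals. Theorem 5.1 shows that rough data are not the only cause. For every claim law, premium, loading and horizon, there is a $C^1$-open set of densities $f$ for which $V$ is not differentiable. This set contains finite Erlang mixtures.

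The main difficulty in the Lipschitz estimate is that an insurer with less capital cannot just repeat a richer insurer's strategy after a delay, as in the time-homogeneous case. The retention may be tuned both to oscillations of $f$ and to atoms of the claim law. We therefore switch between two responses. One is to drop reinsurance until the two surplus paths meet, as in [7]. The other is to scale the retention with the surplus. A covering argument shows that the second response is not needed too often. Our reduction to deterministic plans between claims is standard; see Davis [3] and, for the renewal model, [6].

Section 2 describes the model. Section 3 proves the continuity estimates and the lower bounds. Sections 4 and 5 contain the two families of examples.

## 2 Model and Assumption

Fix a horizon $T>0$, a premium rate $p>0$ and a reinsurer's loading $\eta>0$, and put
$$a:=\eta p,\qquad c:=(1+\eta)p=a+p .$$
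The waiting times are i.i.d. with distribution function $F$. The claims are i.i.d. copies of a variable $U$ with distribution function $G$, independent of the waiting times. We write $\bar F=1-F$ and $\bar G=1-G$.

**Assumption 2.1.** $U>0$ almost surely, $F$ has a density $f$, and $\bar F(T)>0$.

The hazard rate is $\lambda=f/\bar F$. Unlike [12], we do not require that $G$ be continuous or that $\lambda$ be positive.

Suppose that at time $s$ the surplus is $x$ and the time since the last claim is $w\le s$. The time to the next claim then has density and tail
$$f_w(t):=f(w+t)/\bar F(w),\qquad \bar F_w(t):=\bar F(w+t)/\bar F(w).$$
Let $Q$ be the aggregate claim process. A strategy is a $[0,1]$-valued process $\pi$ that is predictable for the claim history. The surplus satisfies
$$dX_t=(c\pi_t-a)\,dt-\pi_t\,dQ_t,\qquad X_s=x .$$
The value function and the minimal ruin probability are
$$V(s,x,w):=\sup_\pi \mathbb P\big(X_t\ge0\text{ for all }t\in[s,T]\big),\qquad \psi:=1-V .$$
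In [12] strategies must also be càdlàg. Remark 3.5 shows that this gives the same $V$.

We have $\psi=1$ for $x<0$. Full reinsurance gives $\psi=0$ at and above the *safe level* $x=a(T-s)$. The domain of interest is therefore
$$D:=\{(s,x,w):0\le w\le s\le T,\ 0\le x\le a(T-s)\}.$$
The function $\psi$ is nonincreasing in $x$, and
$$\psi(s,x+ah,w)\le\psi(s+h,x,w)\le\psi(s,x,w). \tag{2.1}$$
For the first inequality, set aside the amount $ah$ and use it to reinsure fully during the last $h$ units of time. The second holds because the remaining horizon is shorter.

We write $\tau=T-s$. A *plan* is a Borel function $q:[0,\tau]\to[0,1]$. Its path from $x\ge0$ is
$$x_t=x+\int_0^t(cq_r-a)\,dr .$$
The plan is *feasible* if $x_t\ge0$ on $[0,\tau]$. We use the standard structure of predictable processes for a marked point process [2, Appendix A2]. Up to and including the first claim, a strategy follows a deterministic plan. Given the time and size of that claim, it continues as a strategy for the restarted process.

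## 3 Continuity Properties of the Value Function

We begin with a deterministic problem. Let $g\ge0$ be integrable on $[0,\tau]$, and define
$$\omega_g(h):=\sup\Big\{\int_Ig: I\subset[0,\tau]\text{ an interval},\ |I|\le h\Big\},\qquad \omega_g^*(h):=\sum_{j\ge0}2^{-j}\omega_g(2^jh).$$
Both functions are nondecreasing and subadditive, and both tend to $0$ as $h\downarrow0$.

Let $k:[0,\tau]\times\mathbb R\to[0,1]$ be Borel, nonincreasing in its second variable, and equal to $1$ when that variable is negative. Suppose that
$$k(t,y)-k(t,y+r)\le m(t)\,\Omega(r),\qquad y,r\ge0,$$
where $m\ge 0$ is bounded and Borel, and $\Omega$ is nondecreasing and subadditive. Put
$$\Psi(t,x,q):=\mathbb E\,k(t,x-qU),\qquad R(x):=\inf_{q\text{ feasible}}\int_0^\tau g(t)\Psi(t,x_t,q_t)\,dt .$$
We call the last integral the *cost* of the plan. The function $R$ is nonincreasing.

Two pointwise bounds will be used repeatedly. For $0\le x'\le x$, with $x/q:=\infty$ when $q=0$,
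$$\Psi(t,x',1)-\Psi(t,x,q)\le \mathbb P(x'<U\le x/q)+m(t)\,\Omega\big(x-x'+(1-q)x\big). \tag{3.1}$$
Indeed, both arguments of $k$ are negative if $U>x/q$, and both are nonnegative if $U\le x'$. For $0<x'\le x$,
$$\Psi(t,x',qx'/x)-\Psi(t,x,q)\le m(t)\,\Omega(x-x'), \tag{3.2}$$
because $x'-(qx'/x)U=(x'/x)(x-qU)$ has the same sign as $x-qU$.

**Proposition 3.1.** *There is a constant $C_0$, depending only on $p$ and $\eta$, such that for $0<h\le x$,*
$$R(x-h)-R(x)\le C_0\Big[\Gamma(h)+\Omega(h)\int_0^\tau gm\,dt\Big],\qquad \Gamma(h):=\min\{\omega_g^*(h),\,h\|g\|_\infty\}.$$

**Proof.** Constants $C$ depend only on $p$ and $\eta$. We may assume that $\int g>0$. Note that $\omega_g\le\Gamma$. Put $\ell=4h/p$. If $\tau\le\ell$, every cost is at most $\omega_g(\ell)\le C\Gamma(h)$, so we assume $\tau>\ell$. Fix a feasible plan $q$ from $x$. We construct a plan from $x-h$ whose extra cost obeys the stated bound.

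*Step 1: time spent in an interval.* Let $t^*$ be the first $t\in[0,\tau-\ell]$ with
$$c\int_t^{t+\ell}(1-q_r)\,dr\ge2h,$$
and let $t^*=\tau-\ell$ if there is none. For $0\le t\le t'\le t^*$, covering $[t,t']$ by consecutive intervals of length $\ell$ gives $c\int_t^{t'}(1-q_r)dr\le 2h+p(t'-t)/2$. Hence
$$x_{t'}-x_t\ge \tfrac p2(t'-t)-2h .$$
It follows that, for every interval $I$ with $|I|\ge h$,
$$\operatorname{diam}\{t\le t^*:x_t\in I\}\le 6|I|/p. \tag{3.3}$$
It also follows that the set $A:=\{t\le t^*:x_t\ge2h\}$ contains $[2\ell,t^*]$.

*Step 2: the times at which catching up is expensive.* For $t\in A$ put $\theta_t=x_t/q_t\in(0,\infty]$. Define $B=B_1\cup B_2$, where
$$B_1:=\{t\in A: g(t)\,\mathbb P(x_t+h<U\le\theta_t)>P_1(1-q_t)\},\qquad B_2:=\{t\in A:g(t)m(t)x_t>P_2\}.$$
We claim that, with $P_2=4c\int gm$ and a suitable $P_1\le C\Gamma(h)/h$,
$$c\int_B\frac{dt}{\theta_t}\le\frac12. \tag{3.4}$$
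On $B_2$ we have $1/\theta_t\le1/x_t\le gm/P_2$, and $B_2$ is null if $P_2=0$. So $B_2$ contributes at most $1/4$. We give two choices of $P_1$ for which $B_1$ also contributes at most $1/4$, and we use the smaller one.

*Case 1: general $g$.* Since $(1-q_t)\theta_t=\theta_t-x_t$, on $B_1\cap\{\theta_t<\infty\}$ we have
$$\frac1{\theta_t}\le\frac{g(t)\,\mathbb P(x_t+h<U\le\theta_t)}{P_1(\theta_t-x_t)}\le\frac{g(t)}{P_1}\,\mathbb E\Big[\frac{\mathbf 1_{\{U-x_t>h\}}}{U-x_t}\Big].$$
Apply Fubini's theorem, split according to $2^jh<U-x_t\le2^{j+1}h$, and use (3.3). This gives
$$\int_{B_1}\frac{dt}{\theta_t}\le\frac1{P_1}\sum_{j\ge0}\frac{\omega_g(6\cdot2^jh/p)}{2^jh}\le\frac{(1+6/p)\,\omega_g^*(h)}{P_1h}.$$
So we can take $P_1=4c(1+6/p)\,\omega_g^*(h)/h$.

*Case 2: bounded $g$.* We may assume $g\le\|g\|_\infty$ everywhere. Take $P_1=M\|g\|_\infty$ with $M\ge2$. For $t\in B_1$ we then have $q_t>1/2$. The interval $I_t=[\log x_t,\log\theta_t]$ satisfies
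$$0<|I_t|=-\log q_t\le2(1-q_t)\le\frac2M\,\mathbb P(\log U\in I_t)\le1 .$$
By the Vitali covering lemma [5, Section 1.5], there is a countable disjoint subfamily $(I_{t_i})$ whose concentric fivefold enlargements cover all the $I_t$. Disjointness gives $\sum_i|I_{t_i}|\le2/M$.

The exponential of the $i$-th enlargement is an interval $J_i=[\alpha_i,\alpha_ie^{5|I_{t_i}|}]$. It contains $[x_{t_i},\theta_{t_i}]$, so $|J_i|\ge h$. For each $t\in B_1$, the point $x_t$ lies in some $J_i$. By (3.3),
$$\int_{B_1}\frac{dt}{\theta_t}\le\sum_i\frac{6|J_i|}{p\,\alpha_i}=\frac6p\sum_i\big(e^{5|I_{t_i}|}-1\big)\le\frac CM .$$
A large $M$, depending only on $p$ and $\eta$, completes the proof of (3.4).

*Step 3: the new plan.* Let $d$ solve the linear equation
$$\dot d_t=\frac{c\,d_t}{\theta_t}\mathbf 1_B(t)-c(1-q_t)\mathbf 1_{B^c}(t),\qquad d_0=h .$$
Let $\zeta$ be its first zero, with $\zeta=\tau$ if there is none. By (3.4),
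$$d_t\le e^{1/2}h<2h\ \text{ on }[0,\zeta],\qquad c\int_{[0,\zeta]\setminus B}(1-q_t)\,dt\le2h. \tag{3.5}$$
The definition of $t^*$ now gives $\zeta\le t^*+\ell$.

For $t<\zeta$, put $q'_t=q_t(1-d_t/x_t)$ on $B$ and $q'_t=1$ off $B$. For $t\ge\zeta$, put $q'_t=q_t$. The path of $q'$ from $x-h$ is $x'_t=x_t-d_t$ up to $\zeta$, and it equals $x_t$ afterwards. Before $\zeta$ it is positive on $B$ and has derivative $p$ almost everywhere off $B$. Hence $q'$ is feasible.

*Step 4: the extra cost.* The set $[0,\zeta]\setminus A$ lies in $[0,2\ell]\cup[t^*,t^*+\ell]$, so it contributes at most $3\omega_g(\ell)$.

On $A\cap[0,\zeta]$ we use (3.2) on $B$ and (3.1) off $B$, together with $\Omega(r)\le(1+r/h)\Omega(h)$. By the definition of $B$, the extra cost per unit time is at most
$$g(t)\,\mathbb P(x_t-2h<U\le x_t+h)+3g(t)m(t)\Omega(h)+\Big(P_1+P_2\frac{\Omega(h)}h\Big)(1-q_t)\mathbf 1_{B^c}(t).$$
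The first term integrates to at most $\omega_g(18h/p)$, by Fubini's theorem and (3.3). The last term integrates to at most $2(P_1h+P_2\Omega(h))/c$, by (3.5). Adding the contributions proves the proposition. ∎

From now on $\omega_f$, $\omega_f^*$ and $\|f\|_\infty$ refer to the interval $[0,T]$. Thus $\omega_f$ is the modulus of continuity of $F$ there.

**Proposition 3.2.** *Let Assumption 2.1 hold. For $x\ge0$ and $0\le w\le s\le T$,*
$$\psi(s,x,w)=\inf_{q\text{ feasible}}\int_0^{T-s}f_w(t)\,\mathbb E\,\psi(s+t,x_t-q_tU,0)\,dt. \tag{3.6}$$
*Let $\Omega=\omega_f^*$, or let $\Omega(h)=h\|f\|_\infty$ if this is finite. Then there is a constant $K$, independent of $G$, such that*
$$\psi(s,x,w)-\psi(s,x+h,w)\le K\,\Omega(h),\qquad h>0. \tag{3.7}$$
*For bounded $f$, the constant depends only on $p,\eta,T$ and on upper bounds for $\|f\|_\infty$ and $1/\bar F(T)$.*

**Proof.** Let $\psi_n$ be the minimal probability of ruin up to the earlier of $T$ and the $n$-th claim, so that $\psi_0=\mathbf 1_{\{x<0\}}$. These functions are nonincreasing in $x$ and satisfy (2.1). Moreover, $0\le\psi-\psi_n\le F(T)^{n-1}$ for $n\ge2$.

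Choose $\kappa\ge0$ with $C_0\int_0^Te^{-\kappa t}f(t)\,dt\le1/2$. For bounded $f$ we take $\kappa=2C_0\|f\|_\infty$. We prove by induction that
$$\psi_n(s,y,0)-\psi_n(s,y+h,0)\le2C_0e^{\kappa(T-s)}\Omega(h),\qquad y\ge0. \tag{3.8}$$
This is trivial for $n=0$. Assume it for $n$. We first check that (3.6) holds with $\psi_{n+1}$ on the left and $\psi_n$ on the right.

Conditioning on the first claim gives the inequality "$\ge$". Infeasible plans can be ignored, since replacing such a plan by $1$ after the time $\inf\{t:x_t<0\}$ does not increase the probability of ruin.

For "$\le$", note that $\psi_n(\cdot,\cdot,0)$ is uniformly continuous on $[0,T]\times[0,\infty)$, by (2.1) and (3.8). Choose nearly optimal strategies at the points of a fine finite grid in $[0,T]\times[0,aT]$. After the first claim, round both time and surplus down to the grid, and use the corresponding strategy, shifted in time. This defines a strategy whose continuation is uniformly close to optimal.

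Now apply Proposition 3.1 with $g=f$ and $m(t)=2C_0e^{\kappa(T-s-t)}$. It bounds the left side of (3.8) for $n+1$ by $(C_0+C_0e^{\kappa(T-s)})\Omega(h)$, which completes the induction.

Letting $n\to\infty$ gives (3.6), and (3.8) for $\psi$. One more application of Proposition 3.1, with $g=f_w$, gives (3.7) with $K=C_0\big(1/\bar F(T)+2C_0e^{\kappa T}\big)$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold.*

1. *There is a constant $K'$, independent of $G$, such that $|V(Z)-V(Z')|\le K'\omega_f^*(|Z-Z'|)$ for all $Z,Z'\in D$. In particular, $V$ is continuous. If $F$ is Hölder continuous of order $\alpha\in(0,1)$ on $[0,T]$, then so is $V$ on $D$.*
2. *$V$ is Lipschitz on $D$ if and only if $f$ is essentially bounded on $[0,T]$. The Lipschitz constant is then bounded independently of $G$.*
3. *If $f$ is positive and nonincreasing on some interval $(0,h_0)$, then*
$$\liminf_{h\downarrow0}\frac{V(T,0,0)-V(T-h,0,0)}{F(h)}\ge\frac{\eta}{1+\eta}.$$

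**Proof.** *Upper bounds.* Let $\Omega$ be either function of Proposition 3.2. Increments in $x$ are bounded by (3.7). Increments in $s$ are then bounded by (2.1). Splitting the integral in (3.6) at time $h$ gives
$$\psi(s,x,w)=\inf_{q}\Big\{\int_0^hf_w(t)\,\mathbb E\psi(s+t,x_t-q_tU,0)\,dt+\bar F_w(h)\,\psi(s+h,x_h,w+h)\Big\}.$$
Since $|x_h-x|\le ch$, it follows that
$$|\psi(s,x,w)-\psi(s+h,x,w+h)|\le\omega_f(h)/\bar F(T)+K\Omega(ch).$$
These bounds hold for all $x\ge0$, and they control increments in the three coordinates $x$, $s-w$ and $w$. This proves the estimate in (1) and the "if" part of (2). Also, $\omega_f(h)\le Ch^\alpha$ implies $\omega_f^*(h)\le Ch^\alpha/(1-2^{\alpha-1})$.

*Lower bounds.* Consider a feasible plan from $(T-h,0,w)$. It satisfies $x_t\le ph$ and $\int_0^tq_r\,dr\ge at/c$ for all $t\le h$. Fix $\varepsilon>0$ and take $h$ so small that $G(ph/\varepsilon)\le\varepsilon$. Considering $q_t\le\varepsilon$ and $q_t>\varepsilon$ separately, we get $\mathbb P(q_tU>x_t)\ge q_t-\varepsilon$. By (3.6),
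$$V(T,0,w)-V(T-h,0,w)\ge\inf_q\int_0^hf_w(t)(q_t-\varepsilon)\,dt .$$
If $w$ is a Lebesgue point of $f$, the right side is at least $\lambda(w)(a/c-\varepsilon)h-o(h)$. A Lipschitz constant $L$ for $V$ therefore forces $f\le\lambda\le Lc/a$ almost everywhere. This completes (2).

In (3) we have $w=0$, and the sets $\{t\in(0,h):f(t)>v\}$ are intervals starting at $0$. The integral of $q_t-a/c$ over each of them is nonnegative. Integrating in $v$ shows that the right side is at least $(a/c-\varepsilon)F(h)$. ∎

**Remark 3.4.** For Gamma or Weibull waiting times with shape $\alpha<1$, the best Hölder exponent of $V$ on $D$ is exactly $\alpha$, whatever the claim law. A concave $F$ can tend to $0$ arbitrarily slowly, so no single modulus of continuity covers all the models in [12].

Since $V(T-h,ah,0)=1$, part (3) also bounds increments in $x$ from below. They cannot therefore be bounded by the modulus of continuity of $G$, as is done in the proof of [12, Proposition 3.2]. The continuity asserted in that proposition is correct, by part (1).

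**Remark 3.5.** Strategies with continuous paths give the same $V$. Let $\pi=1$ on $[s,s+h]$. If no claim occurs there, continue with an $\varepsilon$-optimal strategy for $(s+h,x,w+h)$. With probability at least $\bar F_w(h)(V(s+h,x,w+h)-\varepsilon)$, there is no claim by time $s+h$ and $X\ge ph$ on $[s+h,T]$.

Put $\pi^n_t=n\int_{t-1/n}^t\pi_r\,dr$, with $\pi=1$ before $s$. Then $\pi^n\to\pi$ outside a predictable $dt\otimes d\mathbb P$-null set. The claim process has an intensity, so almost surely no claim falls in that set. The surplus processes thus converge uniformly, and they coincide on $[s,s+h]$. Let $n\to\infty$ and then $h,\varepsilon\downarrow0$, using the continuity of $V$.

## 4 An Explicit Singular Surface for Bounded Claims

Suppose that claims are bounded by $u$. The retention $q=x/u$ is then the largest one for which the next claim cannot cause ruin. Keeping it for a claim-free period of length $\tau$ requires the initial capital
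$$b(\tau):=\frac{au}{c}\big(1-e^{-c\tau/u}\big).$$
Note that $0<b(\tau)<a\tau$ for $\tau>0$, so this level lies strictly between zero and the safe level.

**Theorem 4.1.** *Let Assumption 2.1 hold, with $f$ continuous and positive on $[0,T]$. Suppose that $G$ is Lipschitz near $0$ and that, for some $u,\gamma>0$,*
$$G(u)=1,\qquad \bar G(y)\ge\gamma(u-y)\quad\text{for }0\le y\le u .$$
*Suppose also that $\varrho:=\lambda(0)\,\mathbb EU/c<1$. Then for every $\varepsilon>0$ there is $\tau_\varepsilon>0$ such that, for $0<\tau=T-s<\tau_\varepsilon$, $0\le w\le s$ and $b=b(\tau)$,*
$$V(s,b,w)-V(s,b-y,w)\ge(1-\varepsilon)\frac{\lambda(w)}c\,y,\qquad 0\le y\le b,$$
$$V(s,b+y,w)-V(s,b,w)\le(\varrho+\varepsilon)\frac{\lambda(w)}c\,y,\qquad 0\le y\le a\tau-b .$$
*In particular, for all $s<T$ close to $T$ and all $w\in[0,s]$, the function $V(s,\cdot,w)$ is not differentiable at $b(T-s)$.*

The conditions on $G$ hold for uniform claims, and for exponential claims that are truncated or capped at a policy limit. If the hazard rate is nondecreasing, and in particular for Poisson arrivals, the mean waiting time is at most $1/\lambda(0)$. The net profit condition then gives $\lambda(0)\mathbb EU<p$, and hence $\varrho<1$.

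**Proof.** Every $o(1)$ refers to $\tau\downarrow0$ and is uniform in $w$, in the initial surplus $x\le a\tau$ and in the plan. All paths satisfy $x_t\le c\tau$. We use (3.6) with $k(t,y)=\psi(s+t,y,0)$.

*Step 1: the Lipschitz constant near the horizon.* By Proposition 3.2, $k(t,\cdot)$ has a Lipschitz constant $L_0$ on $[0,\infty)$ that does not depend on $s$ or $t$. Let $L_G$ be a Lipschitz constant of $G$ near $0$.

Take $w=0$, $0<h\le x\le a\tau$ and a feasible plan from $x$. Starting from $x-h$, use retention $1$ until the paths meet, and then follow the given plan. Let $\zeta$ be the meeting time, or $\tau$ if they do not meet. The gap is at most $h$, and $c\int_0^\zeta(1-q_t)\,dt\le h$.

Fix $\varepsilon'\in(0,1)$. For small $\tau$,
$$\mathbb P(x_t<U\le x_t/q_t)\le\frac{1-q_t}{1-\varepsilon'} .$$
This is trivial when $q_t\le\varepsilon'$. Otherwise the left side is at most $L_Gc\tau(1-q_t)/\varepsilon'$. By (3.1), the extra cost is at most
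$$\max_{[0,\tau]}f\cdot\Big[\Big(\frac1{1-\varepsilon'}+L_0c\tau\Big)\frac hc+(L_G+L_0)\tau h\Big].$$
Here $f(0)=\lambda(0)$ and $\varepsilon'$ is arbitrary. The same bound holds for all shorter horizons. Hence the functions $k(t,\cdot)$, $t\le\tau$, have a common Lipschitz constant
$$L=\lambda(0)/c+o(1)$$
on $[0,\infty)$. In particular, $L\,\mathbb EU=\varrho+o(1)$.

*Step 2: a reference plan.* Put $x_t^*=b(\tau-t)$ and $q_t^*=x_t^*/u<1$. Then $\dot x^*_t=cq_t^*-a$, so $q^*$ is a feasible plan from $b$. It satisfies $x^*_\tau=0$ and $x_t^*-q_t^*U\ge0$.

Let $q$ be any feasible plan from $b+y_0\in[0,a\tau]$. Define
$$y_t=x_t-x_t^*,\qquad v_t=q_t-x_t/u,\qquad A^\pm=\int_0^\tau v_t^\pm\,dt .$$
Then $\dot y_t=c(y_t/u+v_t)$, so
$$y_t=e^{ct/u}\Big(y_0+c\int_0^te^{-cr/u}v_r\,dr\Big).$$
Feasibility gives $y_\tau\ge0$. Therefore
$$0\le e^{-c\tau/u}A^-\le A^++\frac{y_0}c,\qquad \sup_t|y_t|\le e^{c\tau/u}\big(|y_0|+cA^++cA^-\big). \tag{4.1}$$

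*Step 3: comparison of the costs.* Write
$$k(t,y)=(1-k(t,0))\mathbf 1_{\{y<0\}}+k(t,y^+).$$
Here $1-k(t,0)\ge\bar F(\tau)=1-o(1)$. The first term contributes nothing under the reference plan. Under $q$ we have
$$\mathbb P(q_tU>x_t)\ge(1-o(1))\,v_t^+ .$$
To see this, suppose that $v_t>0$. If $q_t\le\gamma u$, the probability is at least $\gamma(u-x_t/q_t)=\gamma uv_t/q_t\ge v_t$. Otherwise it is at least $\bar G(c\tau/(\gamma u))=1-o(1)$, while $v_t\le1$.

The second term $k(t,y^+)$ is nonincreasing and $L$-Lipschitz on $\mathbb R$, and
$$x_t-q_tU=(x_t^*-q_t^*U)+y_t(1-U/u)-v_tU .$$
Combining the two terms gives
$$\Psi(t,x_t,q_t)-\Psi(t,x_t^*,q_t^*)\ge(1-o(1))v_t^+-(\varrho+o(1))v_t^--L|y_t| .$$
Multiply by $f_w(t)=\lambda(w)(1+o(1))$, integrate, and apply (4.1). For some $\delta=o(1)$ we obtain
$$\frac{\operatorname{cost}(q)-\operatorname{cost}(q^*)}{\lambda(w)}\ge(1-\delta)A^+-(\varrho+\delta)\Big(A^++\frac{y_0}c\Big)-\delta\frac{|y_0|}c. \tag{4.2}$$

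For small $\tau$, the coefficient $1-\varrho-2\delta$ of $A^+$ is positive. Taking $y_0=0$ shows that $q^*$ is optimal, so $\operatorname{cost}(q^*)=\psi(s,b,w)$. If $y_0<0$, then $A^+\ge|y_0|/c$ by (4.1), and the right side of (4.2) is at least $(1-2\delta)|y_0|/c$. If $y_0>0$, it is at least $-(\varrho+2\delta)y_0/c$. Taking the infimum over $q$ gives both inequalities. The last assertion follows by choosing $\varepsilon<(1-\varrho)/2$. ∎

## 5 Stable Singularities for Arbitrary Claims

The kink in Section 4 comes from the endpoint of the claim law. We now show that the renewal structure can create a singularity however smooth the data are.

**Theorem 5.1.** *Let $p,\eta,T>0$ and let $G$ be any law on $(0,\infty)$. There are a compactly supported $C^\infty$ probability density $f_0$ on $[0,\infty)$, a number $\sigma_0>0$ and a nondegenerate rectangle $\mathcal R\subset\{(s,w):0<w<s<T\}$ with the following property. If $f$ is a probability density with*
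$$\|f-f_0\|_{C^1[0,T]}<\sigma_0,$$
*then Assumption 2.1 holds, and for every $(s,w)\in\mathcal R$ the function $V(s,\cdot,w)$ fails to be differentiable at some point of $(0,a(T-s))$.*

*These densities include finite Erlang mixtures that are positive on $[0,\infty)$. If $\mathbb EU<\infty$, the mixture can also be chosen to satisfy the net profit condition.*

The idea is that the next claim will probably start a burst of claims, during which retaining risk is useless. The insurer can race to the safe level before the burst starts, or reinsure and wait. Extra capital is valuable under the first plan and almost worthless under the second. Competition between two plans is the mechanism behind Skiba points in deterministic control [10]. We will not identify the optimal plans. Instead we show that the derivative of $V$ must avoid a whole interval of values.

Put $q_0=\min\{a/(2c),1/32\}$. Choose $\tau_0\in(0,T/8]$ so small that
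$$\mathbb P(q_0U>2c\tau_0)\ge9/10, \tag{5.1}$$
and put $\nu=(\log2)/\tau_0$. For $0\le r\le2\tau_0$, let $\varphi(r,y):=\psi(T-r,y,0)$. This function depends on $f$ only through its values on $[0,2\tau_0]$.

**Proposition 5.2.** *Given $\varepsilon,\delta>0$, there are $n>\nu$, $\sigma>0$ and $L<\infty$ with the following property. If $|f(t)-(n-\nu)e^{-nt}|\le\sigma$ on $[0,2\tau_0]$, then for $0\le r\le r+\Delta\le2\tau_0$:*

1. *$\varphi(r,y)\le e^{-\nu y/a}+\varepsilon$ for $y\ge0$;*
2. *$\varphi(r,y)\ge e^{-\nu y/a}-\varepsilon$ for $0\le y\le ar-\delta$;*
3. *$\varphi(r+\Delta,y)\le\varphi(r,y)+\varepsilon\Delta$ for $y\le ar-\delta$;*
4. *$\varphi(r,\cdot)$ is $L$-Lipschitz on $[0,\infty)$.*

**Proof.** We measure time from the starting point. Part (3) is trivial for $y<0$, so let $y\ge0$.

First suppose that $f(t)=(n-\nu)e^{-nt}$ on $[0,2\tau_0]$. On this interval the arrivals can be generated by a Poisson process of rate $n$, stopped at a random time $\zeta$. At time $0$ and after each claim, an independent coin stops the process with probability $\nu/n$. Thus
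$$\mathbb P(\zeta>t)=(1-\nu/n)e^{-\nu t}.$$
We add the coins to the filtration as they are tossed, so that $\zeta$ is a stopping time.

For any strategy, $X_t=y-at+Y_t$, where $dY_t=\pi_t(c\,dt-dQ_t)$. Put $\vartheta=n/(2c)$, and take $n$ so large that $\mathbb Ee^{-\vartheta U}\le1/2$. For $q\in[0,1]$, concavity gives
$$\vartheta cq-n\,\mathbb E(1-e^{-\vartheta qU})\le q\big[\vartheta c-n\,\mathbb E(1-e^{-\vartheta U})\big]\le0 .$$
As in the proof of Lundberg's inequality, $e^{\vartheta Y_{t\wedge\zeta}}$ is therefore a supermartingale. Hence
$$\mathbb P(\zeta>t,\ X_t\ge0)\le e^{-\vartheta(at-y)}. \tag{5.2}$$

For (1), use retention $0$ until time $y/a$ and retention $1$ afterwards. Ruin then requires $\zeta>y/a$.

For (2), take $n^{-1/2}\le\delta$ and $t=(y+n^{-1/2})/a\le r$. By (5.2), ruin has probability at least $\mathbb P(\zeta>t)-e^{-\vartheta/\sqrt n}$. This tends to $e^{-\nu y/a}$, uniformly in $y$, as $n\to\infty$.

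For (3), extend a strategy on $[0,r]$ by retention $1$. The additional probability of ruin is at most
$$\mathbb P\big(X_r\ge0,\ \text{a claim occurs in }(r,r+\Delta]\big). \tag{5.3}$$
By (5.2), this is at most $n\Delta e^{-\vartheta\delta}$. We now fix $n$ so large that these three estimates hold with $\varepsilon/2$ in place of $\varepsilon$.

Next let $f$ vary. Couple the waiting times after truncating them at $2\tau_0$. Each pair differs with probability at most $2\tau_0\sigma$. In the unperturbed model, the expected number of waiting times needed is at most $n/\nu$. So the law of the claim history on $[0,2\tau_0]$ converges in total variation as $\sigma\downarrow0$. Strategies are functionals of this history, so (1) and (2) persist for small $\sigma$.

Let $W_r$ be the time since the last claim at time $r$. For $\Delta>0$, the probability (5.3) divided by $\Delta$ equals
$$\mathbb E\Big[\mathbf 1_{\{X_r\ge0\}}\frac{F(W_r+\Delta)-F(W_r)}{\Delta\,\bar F(W_r)}\Big].$$
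For small $\sigma$ we have $f\le n$ and $\bar F\ge\nu/(2n)$ on $[0,2\tau_0]$. The quotient is thus bounded. It converges to its unperturbed counterpart as $\sigma\downarrow0$, uniformly in $W_r$ and $\Delta$. So (3) persists too. Finally, (4) is Proposition 3.2 with horizon $2\tau_0$. ∎

**Proof of Theorem 5.1.** Constants $C,C_1$ depend only on $p$ and $\eta$. So does the small number $\varepsilon\in(0,1/100)$, which is fixed in Step 3.

*Step 1: construction.* Choose $\ell>0$ with
$$\ell\le\min\{1,\ a\tau_0/(8c)\},\qquad e^{4c\nu\ell/a}\le1+\varepsilon .$$
Put $\delta=c\ell/16$ and take $n,\sigma,L$ from Proposition 5.2. Then choose $\xi>0$ with
$$\xi(1+L)(2+T)\le\varepsilon\ell. \tag{5.4}$$
Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\ell+\xi/2]$ and to $0$ on $[\ell+\xi,\infty)$. Define
$$f_0(t)=(n-\nu)e^{-nt}\ \text{ on }[0,2\tau_0],\qquad f_0(t)=\beta\,\chi(t-T/2)\ \text{ on }[T/2,T].$$
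The first piece has mass less than $1-\nu/n$. For small $\beta>0$ we can join the pieces smoothly so that $f_0\ge0$ and $\int_0^Tf_0<1$. Put the remaining mass in a smooth bump beyond $T$. By moving this bump we can make the mean of $f_0$ as large as we wish.

Let $\mathcal R$ be given by $\tau=T-s\in[\tau_0,2\tau_0]$ and $w\in[T/2,T/2+\xi/2]$. Put $g(t)=f(w+t)/\beta$. For small $\sigma_0$ we have $\bar F(T)>0$, Proposition 5.2 applies, and for all $(s,w)\in\mathcal R$,
$$|g-1|\le\varepsilon,\ \ |g'|\le\varepsilon\ \text{ on }[0,\ell],\qquad g\le2\ \text{ on }[\ell,\ell+\xi],\qquad g\le\xi\ \text{ on }[\ell+\xi,\tau]. \tag{5.5}$$

Fix $(s,w)\in\mathcal R$, and use the notation of Section 3 with $k(t,y)=\varphi(\tau-t,y)$. By (3.6),
$$\psi(s,x,w)=\beta R(x)/\bar F(w).$$
Put $H=e^{-\nu\tau}\in[1/4,1/2]$. Proposition 5.2 gives
$$k(t,y)\le H+2\varepsilon\quad\text{if }y\ge a\tau-4c\ell, \tag{5.6}$$
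$$k(t,y)\ge H-\varepsilon\quad\text{if }y\le a(\tau-t)-\delta. \tag{5.7}$$

We consider initial surpluses $x=a\tau-z$ with $z\in[c\ell/8,3c\ell]$. For any plan and any $t\le\ell$,
$$a\tau-4c\ell+p\ell\le x_t\le2c\tau_0,\qquad a(\tau-t)-x_t=z-c\int_0^tq_r\,dr. \tag{5.8}$$
Note also that $a\tau-4c\ell\ge a\tau_0/2$.

*Step 2: a gap in the possible slopes.* We claim that if $R$ is differentiable at such an $x$, then
$$-R'(x)\ge\frac1{4c}\qquad\text{or}\qquad -R'(x)\le C_1\varepsilon. \tag{5.9}$$
Let $h>0$ be small, and let $q$ be a feasible plan from $x$ with cost at most $R(x)+h^2$. Put $S=\{t\le\ell:q_t>q_0\}$.

*Case 1: $|S|\ge h/c$.* Choose $S'\subset S$ with $|S'|=h/c$. Starting from $x+h$, use retention $0$ on $S'$ and $q_t$ elsewhere. The new path never lies below the old one, so the integrand does not increase off $S'$.

On $S'$, the old value of $\Psi$ is at least $9/10$, by (5.1) and (5.8). The new value is at most $1/2+2\varepsilon$, by (5.6). Hence
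$$R(x)-R(x+h)\ge\frac h{4c}-h^2. \tag{5.10}$$

*Case 2: $|S|<h/c$.* Now $c\int_0^tq_r\,dr\le cq_0t+h$ for $t\le\ell$. Put $\Delta=4h/a$. For small $h$, the choice of $q_0$ and (5.8) give
$$x_\Delta\le x-h,\qquad x_t\le a(\tau-t)-\delta\quad\text{for }t\le\ell. \tag{5.11}$$
In particular, $R(x-h)\le R(x_\Delta)$. We build a plan from $x_\Delta$ in four pieces.

On $[0,\ell-\Delta]$ use $q_{t+\Delta}$, whose path is $x_{t+\Delta}$. By (5.11), Proposition 5.2(3) and (5.5), its cost is
$$\int_\Delta^\ell g(t-\Delta)\Psi(t-\Delta,x_t,q_t)\,dt\le\int_\Delta^\ell g(t)\Psi(t,x_t,q_t)\,dt+3\varepsilon\Delta .$$

On $(\ell-\Delta,\ell]$ use retention $0$. The path ends at $x_\ell-4h\ge a\tau-4c\ell$. By (5.6), this piece costs at most $(1+\varepsilon)(H+2\varepsilon)\Delta$. By (5.7) and (5.11), the original plan paid at least $(1-\varepsilon)(H-\varepsilon)\Delta$ on $[0,\Delta]$. The total extra cost on $[0,\ell]$ is thus at most $C\varepsilon h$.

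On $(\ell,\ell+\xi]$ use $q_t(1-d_t/x_t)$, where the gap solves $\dot d_t=cq_td_t/x_t$ with $d_\ell=4h$. Here $x_t\ge a\tau_0/4$ and $\xi\le a\tau_0/(8c)$, so $d_t\le8h<x_t$. By (3.2), the extra cost is at most $16\xi Lh$.

On $[\ell+\xi,\tau]$ apply Proposition 3.1 with $\|g\|_\infty\le\xi$, $m=L$ and $\Omega(r)=r$. The infimum of the remaining cost exceeds the remaining cost of $q$ by at most $8C_0\xi(1+LT)h$.

Adding the four pieces and using (5.4), we get
$$R(x-h)-R(x)\le C_1\varepsilon h+h^2. \tag{5.12}$$
At least one of (5.10) and (5.12) holds along a sequence $h\downarrow0$. This proves (5.9).

*Step 3: the slope must cross the gap.* Put $\rho(z)=R(a\tau-z)$. For $z=c\ell/8$, retention $1$ reaches the safe level at time $\ell/8$, and retention $0$ costs nothing afterwards. So
$$\rho(c\ell/8)\le(1+\varepsilon)\ell/8 .$$

For $z\in[2c\ell,3c\ell]$, (5.8) shows that every path stays at least $c\ell$ below the safe level on $[0,\ell]$. Then (5.7) bounds every cost from below. For an upper bound, use retention $0$ on $[0,\ell]$ and $1$ afterwards, and apply (5.4)–(5.6). This gives
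$$(H-2\varepsilon)\ell\le\rho(z)\le(H+4\varepsilon)\ell,\qquad 2c\ell\le z\le3c\ell .$$
The mean slope of $\rho$ is therefore at least $1/(20c)$ on $[c\ell/8,2c\ell]$, and at most $6\varepsilon/c$ on $[2c\ell,3c\ell]$.

Fix $\varepsilon$ so that $C_1\varepsilon$ and $6\varepsilon/c$ are both less than $1/(30c)$. Suppose that $\rho$ were differentiable at every point of $[c\ell/8,3c\ell]$. By the mean value theorem and Darboux's theorem, $\rho'$ would take the value $1/(30c)$. This contradicts (5.9).

*Step 4: Erlang mixtures.* Consider the approximations of Szász [11],
$$f_N(t)=\sum_{j\ge0}f_0(j/N)\,e^{-Nt}\frac{(Nt)^j}{j!}.$$
The sum is finite, and $f_N>0$ because $f_0(0)>0$. The derivative $f_N'$ is the same sum with $f_0(j/N)$ replaced by $N[f_0((j+1)/N)-f_0(j/N)]$. Chebyshev's inequality for the Poisson law gives $f_N\to f_0$ in $C^1[0,T]$.

The mass and first moment of $f_N$ are $N^{-1}\sum_jf_0(j/N)$ and $N^{-2}\sum_j(j+1)f_0(j/N)$. They converge to those of $f_0$. For large $N$, the normalization of $f_N$ is the required Erlang mixture. It satisfies the net profit condition if the mean of $f_0$ was chosen larger than $\mathbb EU/p$. ∎

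## 6 Concluding Remark

Under Assumption 2.1, the continuity obtained in [12] improves to Lipschitz continuity exactly when the waiting-time density is essentially bounded on $[0,T]$. Smoothness of the data does not give differentiability. With exponential claims, Theorem 5.1 provides a model that satisfies all the assumptions of [12] and the net profit condition. Both of its densities are real analytic, yet its value function is not a classical solution of the HJB equation. A weak notion of solution, such as the one used in [12], is therefore necessary.

Our Poisson examples have bounded claims, and our examples with analytic data have non-Poisson arrivals. We do not decide whether $V$ is differentiable in the interior of $D$ when the arrivals are Poisson and the claims are exponential.

## References

[1] L. Bai, J. Ma and X. Xing. Optimal dividend and investment problems under Sparre Andersen model. *Ann. Appl. Probab.* 27 (2017), 3588–3632.

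[2] P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.

[3] M. H. A. Davis. *Markov Models and Optimization.* Chapman & Hall, 1993.

[4] D. C. M. Dickson and H. R. Waters. Optimal dynamic reinsurance. *ASTIN Bull.* 36 (2006), 415–432.

[5] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[6] L. Miao. When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827, 2026.

[7] M. Preischl and S. Thonhauser. Optimal reinsurance for Gerber-Shiu functions in the Cramér-Lundberg model. *Insurance Math. Econom.* 87 (2019), 82–91.

[8] H. Schmidli. Optimal proportional reinsurance policies in a dynamic setting. *Scand. Actuar. J.* 2001, no. 1, 55–68.

[9] H. Schmidli. *Stochastic Control in Insurance.* Springer, 2008.

[10] A. K. Skiba. Optimal growth with a convex-concave production function. *Econometrica* 46 (1978), 527–539.

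[11] O. Szász. Generalization of S. Bernstein's polynomials to the infinite interval. *J. Res. Nat. Bur. Standards* 45 (1950), 239–245.

[12] L. Tian and L. Bai. Minimizing the ruin probability under the Sparre Andersen model. arXiv:2004.08124, 2020.

[13] L. Tian, L. Bai and J. Guo. Optimal singular dividend problem under the Sparre Andersen model. *J. Optim. Theory Appl.* 184 (2020), 603–626.
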